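# On Catalyst Accelerated Coordinate Descent with Trimmed Smoothness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing a smooth convex function of $n$ variables when one partial derivative, or a change of one variable, takes $O(s)$ operations. Pasechnyuk and Matyukhin obtained the bound $\widetilde O(sn\sqrt{\overline L R^2/\varepsilon})$, where $\overline L$ is the mean of the coordinate-wise Lipschitz constants. We prove that, under the same assumptions, the $n^\alpha$ largest constants can be left out of this mean. This holds for every fixed $\alpha<1/4$, and for every fixed $\alpha<1/3$ if $s\ge n^\alpha$. The omitted constants enter only through logarithms. The new bound can be polynomially smaller than that of accelerated coordinate descent with square-root sampling, even if the full-vector updates of that method are free. Our method is a recursion of accelerated proximal envelopes, each acting on a random subset of the variables of the previous one. We apply it to SoftMax-like functions and to min-min problems.

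## 1 Introduction

An accelerated proximal envelope reduces convex minimization to a short sequence of regularized problems. The construction goes back to Güler [9]. Monteiro and Svaiter [15] gave a version with a relative error condition, and Catalyst [14] made envelopes a general tool for accelerating other methods. Later work relaxed the accuracy required of the inner method [3, 10].

Envelopes are particularly useful for coordinate methods. Let $L_i$ be the Lipschitz constant of $\nabla_i f$ along the $i$-th axis, and let $R$ bound the distance to a minimizer. The accelerated coordinate descent method (ACDM) [1, 18] reaches accuracy $\varepsilon$ with $O(\sum_i\sqrt{L_i}\,R/\sqrt\varepsilon)$ partial derivatives. However, it changes every variable at every iteration, which is expensive when derivatives are computed from cached data. Pasechnyuk and Matyukhin [19, Theorem 5], following [10], placed ordinary coordinate descent inside an envelope. For a function with coordinate steps of cost $O(s)$, they obtained the total cost

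$$\widetilde O\Big(sn\sqrt{\overline L R^2/\varepsilon}\Big),\qquad \overline L=\frac1n\sum_{i=1}^n L_i .$$

A few large constants can ruin both bounds. One can remove $k$ such coordinates by a cutting plane method, placed either outside the coordinate method (as in [8]) or inside each of its iterations (as permitted by [5]). Either choice multiplies the cost by at least $k$. We show that the cost of removing them can be made additive, and that it is of lower order for polynomially many coordinates.

The main step is a sampling lemma. It shows that the auxiliary problem of the envelope need only be solved over a random subset of the variables. For well-conditioned variables, a subset about $\rho$ times smaller costs only about $\sqrt\rho$ envelope iterations. Recursion therefore leads cheaply to small problems, and cutting planes are used only there.

Section 2.1 presents the method and its complexity. Section 2.2 treats SoftMax-like functions, Section 2.3 discusses related work, and Section 2.4 gives an application to min-min problems. Three proofs are deferred to the appendices.

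## 2 Recursive envelope and coordinate descent

### 2.1 Theoretical guarantees

We minimize $f:\mathbb R^n\to\mathbb R$, $n\ge4$, under the following assumptions. All norms are Euclidean.

1. The function $f$ is convex and differentiable. It has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, where $R$ is known.
2. For known constants $L_i$ and all $x,u$, we have $|\nabla_if(x+ue_i)-\nabla_if(x)|\le L_i|u|$.
3. The function is accessed through one stored point, initially $x_0$. Changing one coordinate of this point, or computing one partial derivative at it, takes $O(s)$ operations, where $s\ge1$.

Assumption 3 covers both the cached implementation in [19] and partial derivatives computed from scratch. We work in real arithmetic and never use function values. Since the $L_i$ are upper bounds, we enlarge them if necessary so that $L_i\ge H_0:=\varepsilon/R^2$. Put

$$Q=\sum_{i=1}^n\Big(1+\frac{L_i}{H_0}\Big),\qquad \ell=\ln Q,\qquad \theta=\frac1{6Q^3}.$$

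Note that $Q\ge 2n$. We single out $k\ge1$ coordinates and number them $1,\dots,k$. Any choice is allowed; the natural one is the $k$ coordinates with the largest $L_i$. The *trimmed means* are

$$\overline L_k=\frac1{n-k}\sum_{i>k}L_i,\qquad \widetilde L_k=\Big(\frac1{n-k}\sum_{i>k}\sqrt{L_i}\Big)^2 .$$

They satisfy $H_0\le\widetilde L_k\le\overline L_k\le n\widetilde L_k$.

**Auxiliary problems.** By a *problem* we mean a differentiable, 1-strongly convex function $F$ on $\mathbb R^I$, $I\subseteq\{1,\dots,n\}$, with coordinate-wise Lipschitz constants $\kappa_i\ge1$ whose sum $K$ is at most $Q$. Jensen's inequality gives

$$F(y+h)\le\sum_{i\in I}\frac{\kappa_i}{K}F\Big(y+\frac K{\kappa_i}h_ie_i\Big)\le F(y)+\langle\nabla F(y),h\rangle+\frac K2\|h\|^2 .$$

Hence $\nabla F$ is $Q$-Lipschitz [17, Theorem 2.1.5]. With strong convexity, this implies that the minimizer $y_*$ satisfies

$$\|y-y_*\|\le\|\nabla F(y)\|\le Q\|y-y_*\|,\qquad \langle\nabla F(y),y-y_*\rangle\ge\frac{\|\nabla F(y)\|^2}{Q}. \tag{1}$$

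To *solve* a problem means to find a point satisfying the stop condition

$$\|\nabla F(y)\|\le\theta\,\|\nabla F(0)\|. \tag{2}$$

The initial problem is

$$F(y)=f\big(x_0+y/\sqrt{H_0}\big)+\tfrac12\|y\|^2,\qquad \kappa_i=1+L_i/H_0. \tag{3}$$

It suffices to solve (3). Indeed, $F(y_*)\le f(x_*)+\varepsilon/2$, and therefore $\|y_*\|^2\le\varepsilon$. By (1) and (2),

$$F(y)-F(y_*)\le\tfrac12\|\nabla F(y)\|^2\le\tfrac12\theta^2Q^2\varepsilon\le\varepsilon/2 .$$

So $x=x_0+y/\sqrt{H_0}$ satisfies $f(x)-f(x_*)\le\varepsilon$.

Now take any problem $F$, a point $w\in\mathbb R^I$ and a number $\rho\ge1$. Put $c_i=\min\{\rho,\kappa_i\}$. Form a random set $S\subseteq I$ by including each $i$ independently with probability $c_i/\rho$, and define

$$G_S(h)=F(w+h)+\frac12\sum_{i\in S}c_ih_i^2,\qquad h\in\mathbb R^S, \tag{4}$$

where $h$ is extended by zero outside $S$. In the variables $\xi_i=\sqrt{1+c_i}\,h_i$ this is again a problem, with constants

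$$\kappa_i'=\frac{\kappa_i+c_i}{1+c_i}\in[1,\kappa_i],\qquad\text{and}\qquad \frac{c_i}\rho\,\kappa_i'\le\frac{2\kappa_i}\rho. \tag{5}$$

Every problem obtained in this way is a restriction of $f$, after a diagonal affine substitution, plus a separable quadratic. It is described by $O(1)$ numbers per variable. Its coordinate changes and partial derivatives therefore cost $O(s)$.

The parameters of the method are a depth $J\ge1$ and numbers $H_0\le H_1\le\dots\le H_J$. The method applies $\mathrm{Solve}_0$ to (3).

> **Algorithm 1.** Recursive envelope $\mathrm{Solve}_j(F)$.
>
> 1. If $I=\emptyset$ or $\nabla F(0)=0$, return $0$. If $j=J$, return the result of Algorithm 2.
> 2. Set $\rho=H_{j+1}/H_j$, $\lambda=1/(9\rho)$ and $y=0$.
> 3. *(One round.)* Set $A=0$ and $z=y$. Repeat $\lceil9\sqrt\rho\,\rceil$ times:
>    - Set $a=\frac12\big(\lambda+\sqrt{\lambda^2+4\lambda A}\big)$ and $w=(Ay+az)/(A+a)$.
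>    - Draw $S$ and apply $\mathrm{Solve}_{j+1}$ to (4) in the variables $\xi$. Let $h$ be the resulting displacement.
>    - Set $y\leftarrow w+h$, then $z\leftarrow z-a\nabla F(y)$ and $A\leftarrow A+a$.
> 4. If (2) holds, return $y$. Otherwise go to step 3.

The update of $z$ uses the gradient in all variables of $I$, although (4) is minimized only over $S$. The following lemma controls the other components.

**Lemma 1.** *Let $h_S$ be the exact minimizer of (4). Put $g_S=\nabla F(w+h_S)$ and $D_S=-\langle g_S,h_S\rangle$. Then $D_S\ge\|h_S\|^2$ and*

$$\mathbb E\|g_S\|^2\le4\rho\,\mathbb E D_S .$$

*Proof.* Optimality gives $g_{S,i}=-c_ih_{S,i}$ for $i\in S$. Since $c_i\ge1$,

$$D_S=\sum_{i\in S}\frac{g_{S,i}^2}{c_i}=\sum_{i\in S}c_ih_{S,i}^2\ge\|h_S\|^2 .$$

Fix $i$ with $c_i<\rho$, so that $c_i=\kappa_i$. Take a set $S\not\ni i$ and let $S'=S\cup\{i\}$. The function $G_{S'}$ has constant $2\kappa_i$ along the $i$-th axis and equals $G_S$ where $h_i=0$. Its $i$-th partial derivative at $h_S$ is $g_{S,i}$. One coordinate step from $h_S$ gives

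$$\min G_{S'}\le\min G_S-\frac{g_{S,i}^2}{4\kappa_i}.$$

The gradient of $G_{S'}$ vanishes at $h_{S'}$. Setting the $i$-th coordinate of $h_{S'}$ to zero therefore gives

$$\min G_S\le\min G_{S'}+\kappa_ih_{S',i}^2=\min G_{S'}+\frac{g_{S',i}^2}{\kappa_i}.$$

Thus $g_{S,i}^2\le4g_{S\cup\{i\},i}^2$. This is also true when $i\in S$.

By independence, $S\cup\{i\}$ has the distribution of $S$ conditioned on $i\in S$. Hence

$$\mathbb E g_{S,i}^2\le4\,\mathbb E\big[g_{S,i}^2\mid i\in S\big]=4\rho\,\mathbb E\big[\mathbf 1_{i\in S}\,g_{S,i}^2/c_i\big].$$

If $c_i=\rho$, then $i$ always belongs to $S$ and the same inequality is trivial. Sum over $i\in I$. ∎

**Corollary 1.** *Suppose that (4) is solved in the sense of (2), possibly by a randomized method. Then $y=w+h$ and $\lambda=1/(9\rho)$ satisfy*

$$\frac\lambda2\,\mathbb E\|\nabla F(y)\|^2\le\mathbb E\langle\nabla F(y),w-y\rangle. \tag{6}$$

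The proof is in Appendix A.

**The innermost problem.** Here we use the following published result.

**Theorem 1** (Lee, Sidford and Wong [13]). *Let a convex set $\mathcal B\subset\mathbb R^d$ lie in a known cube of half-side $\varrho$ and be given by a separation oracle. For $0<r\le\varrho/2$, a randomized algorithm either finds a point of $\mathcal B$ or proves that $\mathcal B$ contains no ball of radius $r$. In expectation it uses $O(d\log(d\varrho/r))$ oracle calls and $O(d^3\log^{O(1)}(d\varrho/r))$ further operations.*

For a problem on $\mathbb R^I$, put $U=I\cap\{1,\dots,k\}$, $V=I\setminus U$ and $Z=\sum_{i\in V}\kappa_i$. Write $y=(u,v)$ accordingly.

> **Algorithm 2.** Cutting planes with coordinate descent.
>
> Set $\sigma=\|\nabla F(0)\|$ and $r=\theta\sigma/(4Q)$. Run the algorithm of Theorem 1 in the cube $\|u\|_\infty\le2\sigma$. Answer a query outside the cube by a facet of the cube. Answer any other query $u$ as follows.
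>
> 1. Starting from $v=0$, draw $i\in V$ with probability $\kappa_i/Z$ and set $v_i\leftarrow v_i-\nabla_iF(u,v)/\kappa_i$. Continue until $\|\nabla_VF(u,v)\|\le r$, testing this after every $\lceil Z\rceil$ steps.
> 2. If $(u,v)$ satisfies (2), stop and return it. Otherwise give $\nabla_UF(u,v)$ as the separating vector.
>
> If $V=\emptyset$, omit step 1. If $U=\emptyset$, perform step 1 once and return $v$.

**Corollary 2.** *Algorithm 2 solves the problem at expected cost at most $\ell^{O(1)}(sk^2+k^3+skZ)$.*

The proof is in Appendix B. We next turn to the envelope itself.

**Theorem 2.** *Every call of Algorithm 1 almost surely returns a point satisfying (2). At depth $j<J$, its expected number of rounds is $O(\ell)$.*

*Proof.* We use downward induction on $j$. Corollary 2 covers $j=J$. For $j<J$, the induction hypothesis shows that (6) holds in every iteration, conditionally on the past.

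Consider one iteration. Mark the new values by primes and put $g=\nabla F(y')$. We have $A'=A+a$, $a^2=\lambda A'$ and $A'w=Ay+az$. By convexity,

$$A'F(y')-AF(y)-aF(y_*)\le\langle g,A'y'-Ay-ay_*\rangle=A'\langle g,y'-w\rangle+a\langle g,z-y_*\rangle .$$

Also,

$$\tfrac12\|z'-y_*\|^2-\tfrac12\|z-y_*\|^2=-a\langle g,z-y_*\rangle+\tfrac12\lambda A'\|g\|^2 .$$

Adding these relations and using (6), we see that

$$A\big(F(y)-F(y_*)\big)+\tfrac12\|z-y_*\|^2$$

does not increase in expectation. Moreover, $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})=\sqrt\lambda/2$, so $A\ge2$ at the end of a round. By strong convexity, each round at least halves $\mathbb E\|y-y_*\|^2$.

Continue the rounds without stopping, for the purpose of analysis. By (1), after $t$ rounds

$$\mathbb E\|\nabla F(y)\|^2\le2^{-t}Q^2\|\nabla F(0)\|^2 .$$

By Markov's inequality, more than $t$ rounds are needed with probability at most $\min\{1,2^{-t}Q^2\theta^{-2}\}$. The sum of these numbers over $t$ is $O(\ell)$. ∎

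To express the total cost, put $d(H)=\sum_{i=1}^n\min\{1,L_i/H\}$.

**Theorem 3.** *Let $\beta=C\ell$, where $C\ge2$ is a sufficiently large absolute constant. The expected cost of solving (3) is at most*

$$\ell^{O(1)}\frac R{\sqrt\varepsilon}\left[sn\sqrt{H_1}+s\sum_{j=1}^{J-1}\beta^j\sqrt{H_{j+1}}\,d(H_j)+\beta^J\sqrt{H_J}\Big(sk^2+k^3+\frac{skn\overline L_k}{H_J}\Big)\right]. \tag{7}$$

*Proof.* By (5), the constant of variable $i$ at depth $j$ is a deterministic number $\kappa_{j,i}$. Let $W_j(I)$ be the supremum of the expected cost over depth-$j$ problems with variable set $I$.

Apart from the recursive call, an iteration costs $O(s|I|)$. This includes moving the stored point to $w$, drawing $S$, forming (4) and computing $\nabla F(y)$. Whether a round is performed is decided before it starts. Hence Theorem 2 gives, for a suitable $C$,

$$W_j(I)\le\frac\beta2\sqrt{\frac{H_{j+1}}{H_j}}\,\Big(s|I|+\mathbb E_SW_{j+1}(S)\Big). \tag{8}$$

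Let $I_0=\{1,\dots,n\}\supseteq I_1\supseteq\dots\supseteq I_J$ be obtained by successive sampling, and put $\pi_{j,i}=\Pr(i\in I_j)$. From (5) and $\kappa_{0,i}\le2L_i/H_0$, induction gives

$$\pi_{j,i}\,\kappa_{j,i}\le2^{j+1}L_i/H_j .$$

Since $\pi_{j,i}\le1\le\kappa_{j,i}$, it follows that

$$\mathbb E|I_j|\le2^{j+1}d(H_j),\qquad \mathbb E\sum_{i\in I_J,\ i>k}\kappa_{J,i}\le\frac{2^{J+1}n\overline L_k}{H_J}.$$

Unroll (8) and bound $W_J$ by Corollary 2. Substituting these two estimates, together with $|I_0|=n$ and $H_0^{-1/2}=R/\sqrt\varepsilon$, gives (7). ∎

A geometric choice of the $H_j$ now yields the main result. In its statement and consequences, $\widetilde O$ hides a factor $\ell^{O(1/\eta)}$.

**Theorem 4.** *Fix $\eta\in(0,1]$, and let $k\ge1$ satisfy $k+k^2/s\le n$. Under Assumptions 1–3, Algorithm 1 with suitable parameters returns a point $x$ with $f(x)-f(x_*)\le\varepsilon$ at expected cost at most*

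$$T=\widetilde O\left(s\left[n\min\Big\{\sqrt{\overline L_k},\;n^\eta\sqrt{\widetilde L_k}\Big\}+n^\eta\,k^{3/2}\sqrt{\Big(1+\frac ks\Big)n\overline L_k}\,\right]\frac R{\sqrt\varepsilon}\right). \tag{9}$$

*For every $\delta\in(0,1)$, such a point can be found with probability at least $1-\delta$ in $O(T\log(2/\delta))$ operations.*

The proof is in Appendix C. The constants $L_1,\dots,L_k$ enter (9) only through $\ell$.

**Corollary 3.** *Let $1\le k\le n^\alpha$, where $\alpha>0$ is fixed. Suppose that $\alpha<1/4$, or that $\alpha<1/3$ and $s\ge k$. Then*

$$T=\widetilde O\Big(sn\sqrt{\overline L_kR^2/\varepsilon}\Big). \tag{10}$$

*Proof.* In both cases $k+k^2/s\le2\sqrt n\le n$. Take $\eta=(1-4\alpha)/2$ in the first case and $\eta=(1-3\alpha)/2$ in the second. Then $k^3(1+k/s)\le2n^{1-2\eta}$, so the bracket in (9) is $O\big(n\sqrt{\overline L_k}\big)$. ∎

If the largest constants are singled out, then $\overline L_k\le\overline L$, and the ratio $\overline L/\overline L_k$ can be arbitrarily large. Thus (10) is never worse than the bound of [19] by more than logarithmic factors.

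Table 1 compares the bounds when $k$ constants equal $\Lambda\ge1$, the others equal $1$, $s\ge k$ and $k\le n/2$. Logarithms are omitted, and the competing methods are not charged for full-vector updates. The three hybrid rows combine the indicated schemes with Theorem 1.

**Table 1.** Computational complexity in units of $sR/\sqrt\varepsilon$.

| Algorithm | Complexity | Value at $k=n^{1/3}$, $\Lambda=n^2$ | Source |
|---|---|---|---|
| Catalyst CDM | $\sqrt{n(n+k\Lambda)}$ | $n^{5/3}$ | [10, 19] |
| ACDM | $n+k\sqrt\Lambda$ | $n^{4/3}$ | [1, 18] |
| Fast gradient method on $\min_u f(u,\cdot)$ | $(n+k^2)\sqrt n$ | $n^{3/2}$ | [13, 17] |
| ACDM with block minimization at each step | $k^2n$ | $n^{5/3}$ | [5, 13] |
| Cutting planes around a coordinate method | $kn$ | $n^{4/3}$ | [8, 13] |
| Algorithm 1 | $n+n^{1/2+\eta}k^{3/2}$ | $n^{1+\eta}$ | this paper |

### 2.2 Example: a SoftMax-like function

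Consider

$$f(x)=\gamma\ln\sum_{j=1}^m\exp\big([Ax]_j/\gamma\big)-\langle b,x\rangle ,$$

where each column of $A$ has at most $s$ nonzero entries. Assume that the minimum is attained.

As in [19], store the numbers $E_j=\exp([Ax]_j/\gamma)$ and their sum $E$. Changing $x_i$ affects at most $s$ of them, and

$$\nabla_if(x)=\frac1E\sum_jA_{ji}E_j-b_i .$$

So Assumption 3 holds. The derivative $\nabla^2_{ii}f(x)$ is $1/\gamma$ times the variance of the $i$-th column under the weights $E_j/E$. We may therefore take $L_i=\max_jA_{ji}^2/\gamma$.

Suppose that $k$ columns have entries as large as $a\gg1$, with $k$ as in Corollary 3, and that all other entries lie in $[-1,1]$. After initialization, the cost is

$$\widetilde O\Big(sn\Big(1+\frac R{\sqrt{\gamma\varepsilon}}\Big)\Big),$$

with $a$ appearing only in logarithms. In the bound of [19], the leading term has the additional factor $\sqrt{1+ka^2/n}$. Normalizing the large columns does not in general remove the dependence on $a$ from that bound, because it multiplies the corresponding coordinates of $x_*-x_0$ by $a$.

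### 2.3 Review of related work

**Envelopes and coordinate methods.** The envelope in Algorithm 1 and its potential function are standard [9, 15]. Inequality (6) is a version in expectation of the Monteiro–Svaiter condition. The refinements in [3, 10] save logarithmic factors, and the implementations in [6, 12] make accelerated coordinate steps cheap for structured functions. Their bounds remain polynomial in the largest smoothness constants.

For SoftMax-like objectives, Sidford and Tian [21] use constants that depend on the current point. Podlipnova et al. [20] obtain sparse accelerated steps by passing to a sum-of-exponentials dual. These methods exploit the explicit form of the function and can be faster than ours on some matrices. Their dependence on the largest matrix entries is polynomial.

**Elimination of a block.** The closest earlier results are [5] and [8]. Diakonikolas and Orecchia [5] make the iteration count independent of the smoothness of one block by minimizing over that block at every iteration. Gladin, Alkousa and Gasnikov [8] run a cutting plane method in a small group of variables and minimize over the rest for each cut. Algorithm 2 is this construction with coordinate descent inside. The new part is the reduction that lets it run on small random subproblems, so that the factor $k$ does not multiply $n$. The two-block method of [11] separates the numbers of block gradients, but each count is polynomial in the condition number of its block.

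**Sampling and recursion.** The proof of Lemma 1 is a leave-one-out argument. Such arguments are familiar from algorithmic stability [2], minibatch proximal methods [23] and the sampling lemma of Gärtner and Welzl [7]. Here the sampled objects are variables rather than summands or constraints. Trading a $\rho$-fold reduction in size for $\sqrt\rho$ iterations comes from recursive preconditioning of linear systems [22]; see also [4].

### 2.4 Application to min-min problems

In a problem $\min_u\min_vf(u,v)$, a few variables $u\in\mathbb R^k$ may be both badly conditioned and far from their optimal values. Their distance to the solution can also be moved into the logarithm.

**Corollary 4.** *Write $x=(u,v)$, where $u$ consists of the first $k$ coordinates. Suppose that $\|v_0-v_*\|\le R_v$ for a known $R_v\in(0,R]$, and enlarge the constants so that $L_i\ge\varepsilon/R_v^2$ for $i>k$. Then Theorem 4 and Corollary 3 hold with $R_v$ in place of $R$ outside the logarithmic factors.*

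*Proof.* Substitute $u=(R/R_v)u'$. The distance to the solution becomes at most $\sqrt2R_v$. The first $k$ constants are multiplied by $R^2/R_v^2$, and the others do not change. So the trimmed means are unchanged and $Q$ at most doubles. Apply Theorem 4 in the new variables. ∎

Under the hypotheses of Corollary 3, joint minimization therefore costs $\widetilde O\big(sn\sqrt{\overline L_kR_v^2/\varepsilon}\big)$. Up to logarithms, this is the bound of [19] for minimizing $f(u_*,\cdot)$ when $u_*$ is given in advance.

## 3 Conclusion

The mean smoothness constant in the complexity of Catalyst accelerated coordinate descent can be replaced by a trimmed mean. Almost $n^{1/4}$ coordinates can always be omitted, and almost $n^{1/3}$ when oracle operations dominate the arithmetic.

The price is a higher power of the logarithm, so the method of [19] remains preferable when all constants are comparable. Our results are theoretical and have not been tested numerically. We prove no lower bound, and it is open whether the exponents $1/4$ and $1/3$ can be increased.

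## Appendices

### A Proof of Corollary 1

Fix $S$ and the returned displacement $h$. Let $\xi$ and $\xi_S$ be $h$ and $h_S$ in the rescaled variables. Applying (1) and (2) to the rescaled problem gives $\|\xi-\xi_S\|\le\theta Q\|\xi_S\|$. Since $1\le\sqrt{1+c_i}\le Q$,

$$\|h-h_S\|\le\theta Q^2\|h_S\|=\frac{\|h_S\|}{6Q}.$$

Put $g=\nabla F(w+h)$. Then $\|g-g_S\|\le\|h_S\|/6$ and $\|h\|\le2\|h_S\|$. The vector $h-h_S$ is supported on $S$, where $|g_{S,i}|=c_i|h_{S,i}|\le Q|h_{S,i}|$. Therefore

$$-\langle g,h\rangle=D_S-\langle g-g_S,h\rangle-\langle g_S,h-h_S\rangle\ge D_S-\tfrac13\|h_S\|^2-\tfrac16\|h_S\|^2\ge\tfrac12D_S .$$

Also $\|g\|^2\le2\|g_S\|^2+D_S/18$. Both inequalities hold for every outcome. Taking expectations and using Lemma 1 and $\rho\ge1$, we obtain

$$\mathbb E\|g\|^2\le9\rho\,\mathbb ED_S\le18\rho\,\mathbb E\langle g,w-y\rangle .$$

This is (6). ∎

### B Proof of Corollary 2

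*Correctness.* Let $y_*=(u_*,v_*)$, and let $\mathcal B$ be the ball of radius $r$ around $u_*$. By (1), $\|y_*\|\le\sigma$, so $\mathcal B$ lies in the cube.

Suppose that step 1 produces $y=(u,v)$ and that (2) fails. Then $g=\nabla F(y)$ satisfies $\|g_V\|\le r$ and $\|g\|>\theta\sigma=4Qr$. For any $u'\in\mathcal B$, inequalities (1) give

$$\langle g_U,u'-u\rangle\le\langle g,y_*-y\rangle+\|g_V\|\,\|v-v_*\|+r\|g_U\|\le-\frac{\|g\|^2}Q+2r\|g\|<0 .$$

Thus $u\notin\mathcal B$, and $g_U$ separates $u$ from $\mathcal B$.

Until Algorithm 2 stops, its answers are therefore those of a separation oracle for $\mathcal B$. A query in $\mathcal B$ forces it to stop, and $\mathcal B$ does contain a ball of radius $r$. Since $k\le Q$ and $\sigma/r=24Q^4$, Theorem 1 bounds the expected number of queries by $O(k\ell)$ and the additional work by $k^3\ell^{O(1)}$. If $U=\emptyset$, step 1 alone gives (2), because $r\le\theta\sigma$.

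*Cost of a query.* Put $\Delta(v)=F(u,v)-\min_{v'}F(u,v')$. Since $u$ lies in the cube,

$$\Delta(0)\le F(u,0)-F(y_*)\le\frac Q2\big(2\sqrt k+1\big)^2\sigma^2\le\frac92kQ\sigma^2 .$$

As in [16], a coordinate step decreases $\Delta$ in expectation by at least $\|\nabla_VF\|^2/(2Z)\ge\Delta/Z$. A batch of $\lceil Z\rceil$ steps therefore at least halves $\mathbb E\Delta$. After $t$ batches,

$$\mathbb E\|\nabla_VF\|^2\le2Q\,\mathbb E\Delta\le9kQ^2\sigma^2\,2^{-t}.$$

By Markov's inequality, the expected number of batches is $O(\ell)$, uniformly in $u$.

Indices are drawn in constant time from an alias table, and $|V|\le Z$. So a query has conditional expected cost $O(s(k+\ell Z))$, including all changes of the stored point. Multiplying by the expected number of queries proves the claim. ∎

### C Proof of Theorem 4

Put $B=k+k^2/s$ and $H_*=n\overline L_k/B$. Let $H_1$ be either $\overline L_k$ or $\widetilde L_k$. Since $1\le B\le n$, in both cases

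$$H_0\le H_1\le H_*\le n^2H_1 .$$

Set $\rho=\beta^{2/\eta}$ and $H_j=H_1\rho^{j-1}$ for $j\ge1$. Let $J\ge1$ be the first index with $H_J\ge H_*$. Then $J=O(\ell)$, $H_J\le\rho H_*$, and $H_j<H_*$ for $1\le j<J$. Moreover,

$$\beta^j=\beta\,(H_j/H_1)^{\eta/2}\le\beta^2n^\eta,\qquad 1\le j\le J. \tag{11}$$

The factors $\beta$, $\rho$ and $J$ are absorbed in $\widetilde O$. We now estimate the bracket in (7).

*The last term.* We have $sk^2+k^3=skB$ and $n\overline L_k/H_J\le B$. So this term is

$$\widetilde O\big(n^\eta skB\sqrt{H_*}\big)=\widetilde O\Big(n^\eta sk\sqrt{Bn\overline L_k}\Big), \tag{12}$$

which gives the second term of (9).

*The other terms when $H_1=\overline L_k$.* For $1\le j<J$ we have $k\le B\le n\overline L_k/H_j$. Hence

$$d(H_j)\le k+\frac{n\overline L_k}{H_j}\le\frac{2nH_1}{H_j}.$$

By the equality in (11) and $\eta\le1$,

$$\beta^j\sqrt{H_{j+1}}\,d(H_j)\le2\beta\sqrt\rho\;n\sqrt{H_1}\,(H_j/H_1)^{(\eta-1)/2}\le2\beta\sqrt\rho\;n\sqrt{H_1}.$$

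The first two terms of the bracket are therefore $\widetilde O\big(sn\sqrt{\overline L_k}\big)$.

*The other terms when $H_1=\widetilde L_k$.* Since $\min\{1,t\}\le\sqrt t$, we have $d(H)\le k+n\sqrt{\widetilde L_k/H}$. By (11), for $1\le j<J$,

$$\beta^j\sqrt{H_{j+1}}\,d(H_j)\le\beta^2\sqrt\rho\;n^\eta\Big(k\sqrt{H_*}+n\sqrt{\widetilde L_k}\Big).$$

The contribution of $k\sqrt{H_*}$ is covered by (12). The rest is $\widetilde O\big(sn^{1+\eta}\sqrt{\widetilde L_k}\big)$.

The better of the two choices of $H_1$ gives (9). By Theorem 2, the returned point solves (3) and hence yields an $\varepsilon$-solution.

Finally, abort a run after $2T$ operations and start again from $x_0$. Restoring the stored point costs $O(sn)=O(T)$. By Markov's inequality, each independent run finishes with probability at least $1/2$, and every finished run is correct. Thus $\lceil\log_2(1/\delta)\rceil$ runs suffice with probability at least $1-\delta$. ∎
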